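# Order-Optimal Constant Step-Sizes for Iterative Weighted Thresholding with Non-Euclidean Group Ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative weighted thresholding for group-sparse optimization leaves the support identification strategy to the user, but its convergence theory covers only strategies that solve the proximal subproblem exactly. Ranking groups by their $\ell_1$-norms is not such a strategy, and it can increase the objective however short the step is. We study this iteration with a constant step-size $1/L$, no line search, and an objective that is bounded below and has an $L_f$-Lipschitz gradient. For groups of size $d$ and any fixed multiplier, we prove that $L\ge 20dL_f$ makes the steps square-summable and every accumulation point stationary. For large $d$ the order $d$ is optimal: a least squares problem with condition number at most 3 has an attracting cycle although $L\ge cdL_f$, where $c>0$ is absolute. In the hard-thresholding regime, which a bounded homotopy run eventually enters, the critical ratio $L/L_f$ for bounded runs drops to $\Theta(\sqrt d\log d)$. More generally, it is $\Theta(C\log C)$ for every ranking norm of large distortion $C$ relative to the Euclidean norm. In both lower bounds the number of selected groups grows with the distortion.**

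***Index Terms*—Group sparse, iterative weighted thresholding, support identification, step-size, periodic orbit, lower bound.**

## I. Introduction

When the features of a model come in groups, it is natural to select or discard each group as a whole [2]. For $N$ non-overlapping groups, this leads to the problem

$$\min_x f(x)\quad\text{s.t. at most } s \text{ groups of } x \text{ are non-zero}.\tag{1}$$

Jiang, Huang, Chen and Zhu [1] solve (1) with an iterative weighted thresholding method, IWT-GSC. Each iteration takes a gradient step, selects $s$ groups, and soft-thresholds the others. An outer homotopy increases the multiplier $\lambda$. A main feature of their framework is that the selection strategy may be tailored to the application.

The convergence analysis in [1] is narrower than the framework. Its key result [1, Lemma 3] assumes an *optimal setting*, in which the selection solves the proximal subproblem exactly. Then any $L$ slightly above $L_f$ is admissible, whatever the group sizes. One of the four variants tested in [1] has no such guarantee. This variant, T1, ranks groups by their $\ell_1$-norms, a criterion that is also common in network pruning [3]. We first recall why the existing techniques do not cover it.

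One line of work relies on descent. It includes iterative hard thresholding [4], [5], its group version [6], and proximal methods for partial or trimmed penalties [7], [8]. The weighted hard thresholding of [9] also belongs here, since its weights enter both the gradient step and the projection. All these analyses use the fact that the new iterate minimizes an upper model of the objective.

Another line allows approximate projections [10]–[12] or general thresholding operators [13]. It obtains recovery or objective guarantees under restricted isometry or restricted strong convexity. Inexact proximal methods such as [14] avoid these conditions, but they tighten the accuracy of the subproblem as the iteration proceeds. A fixed non-Euclidean ranking can instead be wrong by a constant factor at every step.

This leaves a basic question open. **Does weighted thresholding converge under a non-Euclidean ranking, and if so, how short must the step be?** We are not aware of an earlier answer for general smooth $f$.

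Our contributions concern constant step-sizes without line search, and are as follows.

(i) For a fixed multiplier and a ranking by the penalty norms, of distortion $C$, we show that $L\ge20C^2L_f$ gives square-summable steps and stationary accumulation points. For T1 with groups of size $d$, this reads $L\ge20dL_f$.

(ii) For T1 and large $d$, we construct a well-conditioned least squares problem with an attracting cycle at $L\ge cdL_f$. Hence **the order $d$ cannot be improved**.

(iii) In the hard-thresholding regime, we show that $L/L_f$ of order $C\log(2C)$ suffices for bounded runs, under any ranking by norms.

(iv) For every norm of large distortion $C$, we construct a least squares problem on which the hard-thresholding run from $x^0=0$ does not converge, although $L\ge cC\log C\,L_f$. Hence **the logarithm is necessary**.

The logarithm has a classical source. The proof of (iii) adapts the dyadic argument of the Rademacher–Menshov theorem [15]. The example in (iv) uses the fact that a Hilbert-type matrix is bounded while its triangular part has logarithmic size [15], [16]. Refuting convergence through a cycle is also a known technique; see, e.g., [17].

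Section II defines the iteration, and Section III shows that descent fails. Sections IV and V treat a fixed multiplier and the hard-thresholding regime. Section VI concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $x_i$ for the $i$-th group of $x$ and $\|\cdot\|$ for the Euclidean or spectral norm. Group $i$ is scored by a norm $\nu_i$. The norms have *distortion* at most $C\ge1$ if

$$\|u\|\le\nu_i(u)\le C\|u\|\quad\text{for all } i \text{ and } u.$$

For the $\ell_1$-norm on groups of size at most $d$, we can take $C=\sqrt d$. The letters $c,c_0,d_0,n_0,C_0$ denote positive absolute constants. A strongly convex quadratic is a least squares function up to an additive constant, and we call it one.

### B. The definition of the iteration

*Definition 1 (**Top-$s$ iteration**):* Given $L>0$, $\lambda\in(0,\infty]$ and $x^0$, let $z^k=x^k-\nabla f(x^k)/L$. Let $\mathbb S_{k+1}$ index $s$ largest scores $\nu_i(z_i^k)$, with ties broken arbitrarily, and set

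$$x_i^{k+1}=\begin{cases}z_i^k,& i\in\mathbb S_{k+1};\\ \operatorname{prox}_{(\lambda/L)\nu_i}(z_i^k),&\text{otherwise.}\end{cases}\tag{2}$$

The groups in $\mathbb S_{k+1}$ are *selected at step $k$*. For $\lambda=\infty$ the second case is $0$, and we call (2) the *hard iteration*.

With $\nu_i=\|\cdot\|_1$, this is the update of variant T1 in [1] with $L_k\equiv L$. The rule in [1] does not select zero groups, which makes no difference to $x^{k+1}$.

### C. Assumptions

As in [1], we assume throughout:

($A_1$) $\nabla f$ is Lipschitz continuous with constant $L_f$.

($A_2$) $f$ is bounded below.

We use the normalized quantities

$$\varphi=\frac{f-\inf f}{L},\quad \theta=\frac{L_f}{L},\quad\tau=\frac\lambda L,\quad g^k=-\nabla\varphi(x^k),\quad \Delta^k=x^{k+1}-x^k.$$

Thus $z^k=x^k+g^k$, the map $\nabla\varphi$ is $\theta$-Lipschitz, and the standard inequalities

$$\varphi(x^{k+1})\le\varphi(x^k)-\langle g^k,\Delta^k\rangle+\tfrac\theta2\|\Delta^k\|^2,\qquad\|g^k\|^2\le2\theta\varphi(x^k)\tag{3}$$

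hold. Replacing $\varphi(x)$ by $\alpha^2\varphi(x/\alpha)$ and $\tau$ by $\alpha\tau$ multiplies a run by $\alpha$ and leaves $\theta$ unchanged. So an example for one pair $(L,\lambda)$ with $\lambda<\infty$ gives an example for every such pair.

## III. Failure of Descent

Take two groups of size $d$, $s=1$ and the $\ell_1$-norm. Let $e$ be a coordinate vector and $e'=\mathbf 1/\sqrt d$.

*Example 1 (**No step-size ensures descent**):* Let $\varphi$ be convex and $\tau\ge2$. Suppose $x^k=(e,0)$ and $g^k=(e,3e'/\sqrt d)$, which is possible for every $\theta>0$. The scores are 2 and 3, so $x^{k+1}=(0,3e'/\sqrt d)$. The penalty vanishes at both points, and $\varphi$ increases by at least $-\langle g^k,\Delta^k\rangle=1-9/d$. This is positive for $d>9$.

*Example 2 (**A two-cycle**):* Let $d=16$ and $\tau\ge4$. For $x=(ae,be')$, let

$$\varphi(x)=0.3a^2-0.3ab+0.2b^2-2.7a-0.1b+\text{const},$$

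and give $\varphi$ curvature $1/2$ on the orthogonal complement. At $(a,b)=(3,0)$, the gradient step gives $(3.9,1)$, with scores $3.9<4$. At $(0,1)$, it gives $(3,0.7)$, with scores $3>2.8$. The iteration alternates between the two points, although $L>1.2L_f$.

Example 1 rules out the usual proof at every step-size. Nevertheless, short steps do rule out cycles, as we show next.

## IV. The Iteration with a Fixed Multiplier

### A. Convergence analysis

*Theorem 1:* Let the norms have distortion at most $C$, and let $0<\lambda<\infty$. If $L\ge20C^2L_f$, then every run of (2) has the following properties.

(i) $\sum_k\|x^{k+1}-x^k\|^2<\infty$.

(ii) For each accumulation point $\hat x$, there is a set $\mathbb S$ of $s$ groups with largest $\nu_i(\hat x_i)$ such that $\nabla_if(\hat x)=0$ for $i\in\mathbb S$ and $-\nabla_if(\hat x)\in\lambda\partial\nu_i(\hat x_i)$ for $i\notin\mathbb S$.

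(iii) If $f$ is strongly convex, then $\{x^k\}$ converges.

Statement (ii) is the partial first-order stationarity of [1, Definition 5]. The bound on $L$ does not depend on $N$, $s$ or $\lambda$.

The proof tracks the rate at which the scores of the selected groups grow. If the gradient were constant, these rates could only increase, both along a step and at an exchange of groups. Subtracting a function of the rates from the Lagrangian therefore compensates for the increases seen in Example 1.

### B. Lower bound

The matching example is driven by a small linear oscillator. Let $\sigma_t$ be $2n$-periodic, equal to $1$ for $0\le t<n$ and to $-1$ for $n\le t<2n$. Let $\operatorname{dist}$ be the cyclic distance modulo $2n$.

*Lemma 1:* For $n\ge n_0$, there are a symmetric $3\times3$ matrix $M$ with eigenvalues $1-2^{-l/n}$ ($l=1,2,3$) and a $2n$-periodic sequence $\omega(t)=(P(t),Y(t))\in\mathbb R\times\mathbb R^2$ such that

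$$\omega(t+1)=\omega(t)-M\omega(t)+(\sigma_t,0,0),$$

$$|P(t+1)-P(t)|\le2,\qquad\|Y(t)-Y(t')\|\ge c_0\operatorname{dist}(t,t').$$

*Theorem 2:* Let $d\ge d_0$, $L>0$ and $0<\lambda<\infty$. There is a least squares problem with $s+1\le d$ groups of size $d$ such that:

(i) the Hessian has condition number at most 3, and its largest eigenvalue $L_f$ satisfies $L\ge cdL_f$;

(ii) iteration (2) with the $\ell_1$-norm has a non-constant periodic orbit, which attracts an open set of starting points.

In this example exactly one group is unselected at each step. For half of the period it is a distinguished group, the *slider*, whose value is falling. During the other half the slider rises, and the remaining groups, the *rungs*, take turns to be unselected.

## V. The Hard-Thresholding Regime

The homotopy in [1] sends $\lambda$ to infinity. Along a bounded run with constant $L$, soft-thresholding then eventually sets every unselected group to zero. From that point on, and once the budget has reached $s$, the run is a hard iteration. Here longer steps are safe, and the ranking norm need not be the penalty norm.

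### A. Convergence analysis

*Theorem 3:* Let the norms have distortion at most $C$, and let

$$L\ge1000\,C\log_2(400C)\,L_f.$$

Then every bounded run of the hard iteration satisfies $\sum_k\|x^{k+1}-x^k\|^2<\infty$. Each accumulation point $\hat x$ is a Euclidean projection of $\hat x-\nabla f(\hat x)/(CL)$ onto the feasible set of (1). If $f$ is strongly convex, the run converges.

Thus the accumulation points are stationary in the sense of [5], with constant $CL$. Theorem 3 also covers size-normalized scores $\|x_i\|/\sqrt{d_i}$, where $d_i$ is the size of group $i$. After a common rescaling, these have $C=(\max_i d_i/\min_i d_i)^{1/2}$.

### B. Lower bound

*Theorem 4:* Let $\nu$ be any norm on $\mathbb R^d$ whose minimum and maximum on the Euclidean unit sphere are $1$ and $C\ge C_0$. For every $L>0$, there is a least squares problem with groups of size $d$, all scored by $\nu$, and with $s\le C^5$, such that:

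(i) the Hessian has condition number at most 5, and its largest eigenvalue $L_f$ satisfies $L\ge cC\log C\,L_f$;

(ii) the hard iteration from $x^0=0$ is bounded, and $\|x^{k+1}-x^k\|\not\to0$.

### C. Critical step-sizes

Define the *critical ratio* as the infimum of those $\rho$ for which $L\ge\rho L_f$ forces $\|x^{k+1}-x^k\|\to0$ on all bounded runs. Here $f$, $N$ and $s$ are arbitrary. TABLE I combines the four theorems.

**TABLE I. Critical ratio $L/L_f$ as $d\to\infty$ or $C\to\infty$**

| Ranking | Multiplier | Critical ratio | Theorems |
|---|---|---|---|
| $\ell_1$-norm, group size $d$ | any fixed $\lambda<\infty$ | $\Theta(d)$ | 1, 2 |
| $\ell_1$-norm, group size $d$ | $\lambda=\infty$ | $\Theta(\sqrt d\log d)$ | 3, 4 |
| any norm of distortion $C$ | $\lambda=\infty$ | $\Theta(C\log C)$ | 3, 4 |

In the optimal settings, the corresponding ratio is at most 1 by [1, Lemma 3]. That lemma therefore cannot be extended to T1 with any constant independent of $d$.

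The examples also bear on the non-monotone line search of [1]. If it accepted every step of a run, the steps would tend to zero, by the proof of [1, Lemma 3(ii)]. So it must reject some step of the cycle in Theorem 2. With $L_{min}=L_{max}=L$, its inner loop would then never end, even though $L_{max}\ge cdL_f$.

## VI. Conclusions

We have determined the order of the largest safe constant step-size for weighted thresholding with $\ell_1$ ranking. It is $1/(dL_f)$ for a fixed multiplier and $1/(\sqrt d\log d\,L_f)$ for bounded runs of the hard iteration. The second law extends to every ranking norm, with the distortion in place of $\sqrt d$.

The constants in the lower bounds are poor, and the number of selected groups grows with the distortion. We have not determined the critical ratio for bounded $s$, nor for finite $\lambda$ with other non-Euclidean norms. Barzilai–Borwein steps with backtracking are also outside our analysis.

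## Appendix A: Proof of Theorem 1

*Proof:* (i) For $k\ge1$, define the normalized Lagrangian

$$E_k=\varphi(x^k)+\tau\sum_{i\notin\mathbb S_k}\nu_i(x_i^k).$$

For $i\notin\mathbb S_{k+1}$, put $p_i=z_i^k-x_i^{k+1}\in\tau\partial\nu_i(x_i^{k+1})$. Then $\langle p_i,x_i^{k+1}\rangle=\tau\nu_i(x_i^{k+1})$, and the dual norm $\pi_i$ of $p_i$ is at most $\min\{\tau,\|p_i\|\}$. We have $g_i^k=\Delta_i^k$ on selected groups and $g_i^k=\Delta_i^k+p_i$ on the others. So (3) gives

$$E_{k+1}-E_k\le-(1-\tfrac\theta2)\|\Delta^k\|^2+\sum_{i\notin\mathbb S_{k+1}}\langle p_i,x_i^k\rangle-\tau\sum_{j\notin\mathbb S_k}\nu_j(x_j^k).$$

A group outside both sets contributes at most 0 to the two sums. Pair each leaving group $i\in\mathbb S_k\setminus\mathbb S_{k+1}$ with an entering group $j\in\mathbb S_{k+1}\setminus\mathbb S_k$, and let

$$\mu_i=\nu_i(x_i^k)-\nu_j(x_j^k).$$

The proximal map does not increase $\nu_j$, so the selection at step $k-1$ implies $\mu_i\ge0$. The pair contributes at most $\pi_i\mu_i\le\|p_i\|^2/8+2\mu_i^2$.

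For a leaving group, $p_i=\Delta_i^{k-1}+(g_i^k-g_i^{k-1})-\Delta_i^k$. Summing over the leaving groups gives

$$\sum\|p_i\|^2\le2(1+\theta)^2\|\Delta^{k-1}\|^2+2\|\Delta^k\|^2.\tag{4}$$

To bound the $\mu_i$, define

$$r_i^k=\nu_i(z_i^k)-\nu_i(x_i^k),\qquad\psi(r)=r|r|,\qquad R_k=\sum_{i\in\mathbb S_{k+1}}\psi(r_i^k).$$

For a pair $(i,j)$, we have $r_j^k-r_i^k=\nu_j(z_j^k)-\nu_i(z_i^k)+\mu_i\ge\mu_i$. Since $\psi(a)-\psi(b)\ge(a-b)^2/2$ for $a\ge b$,

$$\tfrac12\sum\mu_i^2\le R_k-\sum_{i\in\mathbb S_k}\psi(r_i^k).$$

For $i\in\mathbb S_k$, let $\tilde r_i=\nu_i(x_i^k+g_i^{k-1})-\nu_i(x_i^k)$. As $x_i^k=x_i^{k-1}+g_i^{k-1}$, convexity gives $\tilde r_i\ge r_i^{k-1}$. Moreover,

$$|\tilde r_i|\le C\|\Delta_i^{k-1}\|,\qquad|r_i^k-\tilde r_i|\le C\|g_i^k-g_i^{k-1}\|.$$

Using $|\psi(a)-\psi(b)|\le(2|b|+|a-b|)|a-b|$ and the Cauchy–Schwarz inequality, we obtain

$$\tfrac12\sum\mu_i^2\le R_k-R_{k-1}+C^2\theta(2+\theta)\|\Delta^{k-1}\|^2.\tag{5}$$

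Combining (4) and (5),

$$E_{k+1}-E_k\le4(R_k-R_{k-1})-\Big(\frac34-\frac\theta2\Big)\|\Delta^k\|^2+\Big(\frac{(1+\theta)^2}4+4C^2\theta(2+\theta)\Big)\|\Delta^{k-1}\|^2.$$

Since $\theta\le C^2\theta\le1/20$, the first bracket is at least $0.725$ and the second is at most $0.7$. Hence $V_k=E_{k+1}-4R_k+0.7\|\Delta^k\|^2$ satisfies

$$V_k\le V_{k-1}-0.025\|\Delta^k\|^2.$$

By (3), $R_k\le C^2\|g^k\|^2\le E_k/10$. Therefore $E_{k+1}\le V_0+0.4E_k$, and $\{E_k\}$ is bounded. Then $V_k\ge-0.4E_k$ is bounded below, which proves (i).

(ii) Take a subsequence with $x^k\to\hat x$ and $\mathbb S_{k+1}=\mathbb S$ fixed. By (i), also $x^{k+1}\to\hat x$. Passing to the limit in (2) gives the claim.

(iii) The run is bounded because $\varphi(x^k)\le E_k$. By (ii), each accumulation point is the unique minimizer of $f+\lambda\sum_{i\notin\mathbb S}\nu_i$ for some $\mathbb S$. A bounded sequence with vanishing steps and finitely many accumulation points converges. ■

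## Appendix B: Proof of Lemma 1

*Proof:* For $l=1,2,3$, put $q_l=2^{-l/n}$ and $\mu_l=l\ln2$. Define

$$U_l(\zeta)=\frac1{\mu_l}\Big(1-\frac{2\cdot2^{-l\zeta}}{1+2^{-l}}\Big)\quad(0\le\zeta\le1),\qquad U_l(\zeta+1)=-U_l(\zeta).$$

These functions are continuous and 2-Lipschitz. They satisfy $U_l'=1-\mu_lU_l$ on $(0,1)$ and $U_l'=-1-\mu_lU_l$ on $(1,2)$. Direct substitution shows that $u_l(t)=\mu_lU_l(t/n)/(1-q_l)$ satisfies

$$u_l(t+1)=q_lu_l(t)+\sigma_t,\qquad|u_l(t+1)-u_l(t)|\le2.$$

Let $Q$ be an orthogonal matrix with first row $\mathbf 1^T/\sqrt3$. Set $\omega=Qu/\sqrt3$ and $M=Q\operatorname{diag}(1-q_l)Q^T$. The recursion follows. So does the bound on $P$, which is the mean of the $u_l$.

For the last claim, let $W=U_1-2U_2+U_3$. Then $W'=-\ln2\,(U_1-4U_2+3U_3)$. Both coefficient vectors are orthogonal to $\mathbf 1$, so $W$ is twice continuously differentiable. On $[0,1]$, with $v=2^{-\zeta}$,

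$$W'=2v\Big(\frac23-\frac85v+\frac89v^2\Big).$$

The quadratic factor equals $-2/45$ at $v=1$ and $4/45$ at $v=1/2$. Hence $W'$ has exactly two zeros per period, and both are simple.

It follows that $(W,W')$ is a regular $C^1$ closed curve. It is also simple: $W$ is strictly monotone on each of the two arcs between the zeros, and $W'$ has opposite signs on them. By compactness, the curve is bi-Lipschitz on $\mathbb R/2\mathbb Z$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $(W,W')$ is a linear function of $\Pi U$, the curve $\Pi U$ is bi-Lipschitz too. Finally, $\mu_l/(n(1-q_l))\to1$ as $n\to\infty$, so

$$\sqrt3\,\|Y(t)-Y(t')\|=\|\Pi(u(t)-u(t'))\|\ge n\|\Pi U(t/n)-\Pi U(t'/n)\|-o(1)\operatorname{dist}(t,t').$$

This gives the claim for large $n$. ■

## Appendix C: Proof of Theorem 2

*Proof:* By scaling, take $\tau=2$. We may assume $c_0\le1$. Let

$$m=\lfloor(d-1)/2\rfloor,\qquad n=\lfloor c_0^2m/64\rfloor,\qquad q=2^{-1/n},$$

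with $d_0$ large enough that $n\ge n_0$. There are $n$ rungs, indexed by $k=0,\dots,n-1$, and a slider, indexed by $n$. The budget is $s=n$.

Let $e\in\mathbb R^d$ be the first coordinate vector. For $y\in\mathbb R^2$, let $Fy\in\mathbb R^d$ have $m$ further entries equal to $y_1/\sqrt m$, another $m$ entries equal to $y_2/\sqrt m$, and zeros elsewhere. Then $F$ is an isometry, and

$$\|ae+Fy\|_1\ge|a|+\sqrt m\,\|y\|.$$

Take $M,P,Y$ from Lemma 1. Put $\ell_t=A+P(t+1)+1-\sigma_t$, with $A$ so large that every $\ell_t\ge5$. Then $|\ell_t-\ell_k|\le4\operatorname{dist}(t,k)$.

Let $\alpha$ be $2n$-periodic with $\alpha(t)=-\frac83q^{t-1}$ for $1\le t\le2n$. Since $q^{2n}=1/4$, we have $\alpha(t+1)=q\alpha(t)-2$ when $t\equiv0$, and $\alpha(t+1)=q\alpha(t)$ otherwise.

**The objective.** Define an isometry $J$ from $\mathbb R\times\mathbb R^2$ into the whole space, a Hessian $H$ and a point $\bar x$ by

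$$J(a,y)=\big(Fy/\sqrt n,\dots,Fy/\sqrt n,\ ae\big),\qquad H=JMJ^T+(1-q)(I-JJ^T),$$

$$\bar x_n=Ae,\qquad\bar x_k=\ell_ke-FY(k+1)/\sqrt n.$$

Set $\varphi(x)=\frac12\langle x-\bar x,H(x-\bar x)\rangle-\langle x_n,e\rangle+\text{const}$. The eigenvalues of $H$ lie between $1-q$ and $1-q^3$. So the condition number is at most 3, and $\theta\le3\ln2/n$. This proves (i).

**The orbit.** We claim that the following sequence is a run of (2):

$$x_n^t=(A+P(t))e,\qquad x_k^t=(\ell_k+\alpha(t-k))e+F\big(Y(t)-Y(k+1)\big)/\sqrt n.$$

The vector $x^t-\bar x$ is the sum of $J\omega(t)$ and a vector orthogonal to the range of $J$. By Lemma 1, the gradient step gives

$$z_n^t=\ell_te,\qquad z_k^t=(\ell_k+q\alpha(t-k))e+F\big(Y(t+1)-Y(k+1)\big)/\sqrt n.$$

The slider has score $\ell_t$. For $t\not\equiv k$, the score of rung $k$ is at least

$$\ell_k-3+c_0\sqrt{m/n}\,\operatorname{dist}(t,k)\ge\ell_t+\operatorname{dist}(t,k)>\ell_t.$$

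For $t\equiv k$, the vector $z_k^t$ is a multiple of $e$, with coefficient in $(2,\ell_t)$.

Thus, for $0\le t<n$, rung $t$ alone has the smallest score. For $n\le t<2n$, the slider alone has the smallest score. In either case soft-thresholding subtracts $2e$ from that group, which gives exactly $x^{t+1}$.

The orbit is non-constant because $Y$ is. The selections are strict, so they persist near the orbit. There, each step composes an affine map of norm $q<1$ with a non-expansive map. Hence the orbit attracts a neighborhood. ■

## Appendix D: Proof of Theorem 3

*Proof:* Let $m$ be the power of two in $[100C,200C)$. The hypothesis on $L$ gives

$$5\theta m\log_2(2m)\le1,\qquad\text{and hence}\quad\theta\le1/(35m).\tag{6}$$

A *visit* of group $i$ is a maximal interval $I=[a,b)$ of steps at which $i$ is selected, where $b=\infty$ is allowed. It is *short* if $a\ge1$ and $|I|\le m$, and *long* otherwise. We attach the following quantities to it.

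- If $b<\infty$, let $e_I=x_i^b$. For $a\ge1$, this equals $\sum_{k\in I}g_i^k$. For a short visit, put $\bar e_I=e_I/|I|$.
- Let $\alpha_I=\nu_i(g_i^a)$. For $a\ge1$, this is the score with which the group enters.
- The *head* of $I$ is $[a,\min\{b,a+m\}]$. If $b<\infty$, its *tail* is $[\max\{a,b-m\},b]$. Let $o_I$ be the largest $\|g_i^k-g_i^l\|$ with $k,l$ both in the head or both in the tail.

Define $v_i^k=g_i^k-\bar e_I$ during a short visit, $v_i^k=g_i^k$ during a long visit, and $v_i^k=0$ otherwise. Fix a horizon $K$, and let

$$W_I=\sum_{k\in I,\,k<K}\|v_i^k\|^2,\quad W=\sum_IW_I,\quad X=\sum_{I:\,b<K}\|e_I\|^2,\quad V=\sum_{I:\,a<K}o_I^2,\quad Z=mW+X.$$

We will show that $Z$ is bounded in $K$. Below, $O(1)$ means bounded independently of $K$. The iterates and gradients are bounded, so a bounded number of steps, or of terms $e_I,\alpha_I,o_I$, contributes $O(1)$. This disposes of step 0, of the finite visits with $a=0$, and of the end effects at time $K$.

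**Step 1: displacements.** For $1\le h\le m$, we claim

$$\sum_{k<K}\|x^{k+h}-x^k\|^2\le2h^2W+12hX+O(1)\le12hZ+O(1).\tag{7}$$

Write $\Delta_i^k=v_i^k+\sum_Iw_I^k$, where the sum is over the visits of group $i$. Here $w_I^k=\bar e_I$ for $k\in I$ if $I$ is short, $w_I^b=-e_I$ for every finite visit, and $w_I^k=0$ otherwise.

The sum of $w_I$ over a window of $h$ steps has norm at most $\|e_I\|$. For a given group and window, it is non-zero for at most three visits: two short ones cut by the ends of the window, and one long one. Also $\sum_k\|w_I^k\|\le2\|e_I\|$, so the squared window sums of $w_I$ add up to at most $2h\|e_I\|^2$.

Thus the squared window sums of the $w$-part total at most $6hX+O(1)$. Those of $v$ total at most $h^2W+O(1)$. This proves (7).

**Step 2: oscillation of the gradient.** For each visit, choose $k\le l\le k+m$ attaining $o_I$. For a fixed group, the intervals $[k,l)$ are disjoint.

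Fix a shift $\omega\in\{0,\dots,m-1\}$. Each such interval is a disjoint union of intervals $[t,t+h)$ with $h\in\{1,2,4,\dots,m\}$ and $t\equiv\omega\pmod h$, using at most two of each length. Minkowski's inequality gives

$$\sqrt V\le\sum_h\Big(2\sum_{t<K,\ t\equiv\omega\ (\mathrm{mod}\ h)}\|g^{t+h}-g^t\|^2\Big)^{1/2}+O(1).$$

Now average over $\omega$, and apply Jensen's inequality, the Lipschitz bound and (7). There are $\log_2(2m)$ values of $h$, so (6) yields

$$\sqrt V\le\theta\log_2(2m)\sqrt{24Z}+O(1)\le\sqrt Z/m+O(1).\tag{8}$$

**Step 3: exchanges.** At each step, pair the visits that end with those that begin. This defines an injective map $I\mapsto I'$ with $\nu_i(z_i^b)\le\alpha_{I'}$. Put $\varepsilon_I=C(o_I+\sqrt{W_I/m})$.

For a short visit, $z_i^b=(|I|+1)\bar e_I+(g_i^b-\bar e_I)$. Both $g_i^a$ and $g_i^b$ lie within $o_I$ of $\bar e_I$. Hence $(|I|+1)\nu_i(\bar e_I)\le\alpha_{I'}+\varepsilon_I$, and

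$$\|e_I\|\le\alpha_{I'}+\varepsilon_I,\qquad\alpha_I\le\tfrac12\alpha_{I'}+\tfrac32\varepsilon_I.\tag{9}$$

For a long visit with $a\ge1$ and $b<K$, the mean of $g_i$ over its first or last $m$ steps has norm at most $\sqrt{W_I/m}$. Therefore

$$\|g_i^a\|,\ \|g_i^b\|\le o_I+\sqrt{W_I/m}.\tag{10}$$

Since $e_I=z_i^b-g_i^b$, both inequalities in (9) hold in this case too.

Take $\ell_2$-norms over the visits in (9). By injectivity, $\|\alpha\|\le3\|\varepsilon\|+O(1)$, and so $\sqrt X\le4\|\varepsilon\|+O(1)$. Using (8) and $W/m\le Z/m^2$, we obtain

$$\sqrt X\le\frac{8C}m\sqrt Z+O(1).\tag{11}$$

**Step 4: energy.** Summing (3) and using (7) with $h=1$,

$$\sum_{k<K}\langle g^k,\Delta^k\rangle\le\theta W+6\theta X+O(1).$$

A finished visit contributes $\sum_{k\in I}\|g_i^k\|^2-\langle g_i^b,e_I\rangle$ to the left side. For a short visit, this equals

$$W_I+\langle\bar e_I-g_i^b,e_I\rangle\ge W_I-o_I\|e_I\|.$$

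For a long visit, (10) shows that it is at least

$$\tfrac12W_I-o_I\|e_I\|-\|e_I\|^2/(2m).$$

An unfinished long visit contributes $W_I$. Together with (6), these bounds give

$$W/4\le\sqrt{VX}+X/m+O(1).$$

Multiply by $4m$, add $X$, and use (8), $X\le Z$ and (11). This yields

$$Z\le9\sqrt{ZX}+O(1+\sqrt Z)\le\frac{72C}mZ+O(1+\sqrt Z).$$

Since $72C/m\le0.72$, we conclude that $Z=O(1)$. Then (7) with $h=1$ gives square-summability.

Finally, let $x^k\to\hat x$ along a subsequence with $\mathbb S_{k+1}=\mathbb S$ fixed. In the limit, $\hat x$ vanishes outside $\mathbb S$ and $\nabla f(\hat x)$ vanishes on $\mathbb S$. For $i\in\mathbb S$ and $j\notin\mathbb S$,

$$\|\nabla_jf(\hat x)\|/L\le\nu_i(\hat x_i)\le C\|\hat x_i\|.$$

This is the stated projection property. If $f$ is strongly convex, there are finitely many such points, and convergence follows as in Appendix A. ■

## Appendix E: Proof of Theorem 4

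*Proof:* We first build a model in which the gradient is an affine map that is not symmetric. We then realize it, up to a small error, by a quadratic function. All implied constants are absolute, and $C$ is large.

**Step 1: the model.** Set

$$h=\lfloor C^{1/60}\rfloor,\quad J=\lceil4\log_2C\rceil,\quad n=hJ,\quad T=h^{10},\quad\gamma=h^{-3},\quad\delta=\frac1{8T},\quad\Lambda=1+\sum_{r=1}^h\frac1r.$$

Then $3h\le n\le h^2$. For $1\le j\le n$, put

$$w_j=2^{J-\lceil j/h\rceil},\qquad t_j=h^3+j-1,\qquad\gamma_j=\gamma+j\delta/n.$$

Choose Euclidean unit vectors $e,e',e''$ with $\nu(e)=1$, $\nu(e')=C$ and $e''\perp e'$. For each $j$ there are two classes of $w_j$ identical groups.

- A group in *plain class* $j$ equals $a_je$. Its score is $|a_j|$.
- A group in *boosted class* $j$ equals $(y_j/C)e'$. Its score is $|y_j|$.

The groups in boosted class 1 have an additional component $(u/C)e''$, which acts as a clock and changes their score by at most $|u|$. The budget is $s=\sum_jw_j\le C^5$.

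Let $\chi_0=1$, $\chi_r=1/r$ for $0<|r|\le h$, and $\chi_r=0$ otherwise. Put $\Phi(q)=\sum_{r\ge q}\chi_r$. Then

$$\Phi(0)=\Lambda,\quad\Phi(1)=\Lambda-1,\quad0\le\Phi(q)\le\Lambda-1\ \ (q\ne0),\quad\Phi(q)=0\ \ (q>h).$$

In the model, the gradient step adds $\gamma_j$ to $a_j$, adds $h^{-23}$ to $u$, and adds $D_j-\beta_j$ to $y_j$, where

$$D_j=\frac\kappa\Lambda\Big(\sum_{i=1}^n\chi_{i-j}a_i+\Phi(n+1-j)\,\xi\Big),\qquad\xi=\varrho\Big(\frac{y_1}Y+\Big(\frac{\beta_1}Y-\frac2U\Big)h^{23}u\Big).$$

Here $\kappa=1+1/(h^3-\frac12)$, $\varrho=1+1/(4\Lambda)$ and $U=T-t_1$. The constants $Y$ and $\beta_j$ are fixed in Step 2. Note that $\xi$ enters $D_j$ only for $j>n-h$.

**Step 2: the intended run.** Start at 0. At step $t\in[0,T]$, select boosted class $j$ if $t_j\le t<T$, and plain class $j$ otherwise. The state after step $T$ equals the state after step 0, so the run continues with period $T$.

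For $t\le T$, we have $a_i^t=t\gamma_i$ if $t\le t_i$, and $a_i^t=0$ otherwise. Define

$$Y=\sum_{t=t_1}^{t_1+h}D_1^t,\qquad\text{so that}\quad1\le Y\le2(h+1).$$

The terms of this sum are non-negative, and $D_1^t=0$ for $t_1+h<t\le T$. We have $\xi^t=0$ for $t\le t_1$, and

$$\xi^t=\varrho\Big(\frac1Y\sum_{t_1\le t'<t}D_1^{t'}-\frac{2(t-t_1)}U\Big)\qquad(t_1\le t\le T).$$

In particular,

$$0\le\xi^t\le\varrho\ \ (t\le t_n),\qquad\xi^t=\varrho\Big(1-\frac{2(t-t_1)}U\Big)\ \ (t>t_1+h).\tag{12}$$

None of the $D_j^t$ depends on the $\beta$'s, so we may define

$$\beta_j=\frac{\sum_{t=t_j}^TD_j^t-\gamma+\delta}{T-t_j+1}.$$

Each $D_j^t$ is $O(1)$, and $1-2(t-t_1)/U$ sums to zero over $[t_1,T]$. Hence $\beta_j=O(n/T)=O(h^{-8})$. Also $\beta_1/Y=O(1/T)$.

Write $\hat y_j^t=y_j^t+D_j^t-\beta_j$ for the value after the gradient step. The choice of $\beta_j$ makes $\hat y_j^T=\gamma-\delta$.

**Step 3: the intended selections are the top-$s$ selections.** We first ignore the clock's contribution to the score. We will use

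$$(t+1)\gamma-\kappa t\gamma\ \begin{cases}\ge\gamma^2/2,&t<t_1;\\ \le-\gamma^2/2,&t\ge t_1,\end{cases}\tag{13}$$

together with $\gamma^2=h^{-6}$ and $t\gamma_i=t\gamma+O(h^{-7})$ for $t\le t_n+1$.

*Case $t<t_1$.* The plain scores are at least $(t+1)\gamma$. Since $\sum_i\chi_{i-j}=\Phi(1-j)-\Phi(n+1-j)\in[-\Lambda,\Lambda]$, the boosted scores are at most $\kappa t\gamma+O(h^{-7})$. So (13) gives the intended selection.

*Case $t=t_j$.* Let $R=t\gamma\in[1,1+1/h]$. The non-zero plain classes are those with $i\ge j$, so for every $l$,

$$D_l^t=\frac\kappa\Lambda\Big(R\,\Phi(j-l)+(\xi^t-R)\,\Phi(n+1-l)\Big)+O(h^{-7}).\tag{14}$$

We compare every class with plain class $j$, whose score is $(t+1)\gamma_j=R+\gamma+O(h^{-7})$.

- Plain classes $i>j$ exceed this score by at least $\delta/n$. Plain classes $i<j$ have score $\gamma_i$.
- For boosted classes $l>j$, (12) puts the bracket in (14) between $-R(\Lambda-1)$ and $R(\Lambda-1)+1/4$. Their scores are therefore at most $1-1/(2\Lambda)$.
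- For boosted class $j$, the second term in (14) vanishes unless $j>n-h$. In that case $\xi^t=\varrho-O(h^{-8})\ge R$. So $\hat y_j^t\ge\kappa R-O(h^{-7})$, and by (13) this exceeds the score of plain class $j$ by at least $\gamma^2/4$.
- A boosted class $l<j$ entered with a value of at least 1. By (14), its next increment $D_l^{t_l+1}$ is at least $1/2$. Its later increments $D_l^{t'}$ with $t'\le t_n$ are non-negative. Since $n\beta_l=O(h^{-6})$, its score is at least $1.4$.

*Case $t_n<t\le T$.* The plain scores lie in $[\gamma,\gamma+\delta]$. By (12), $D_j^t$ is non-increasing in $t$, so $\hat y_j^t$ is concave on $[t_n,T]$. It starts at a value of at least 1 and ends at $\gamma-\delta$. Hence, for $t<T$,

$$\hat y_j^t\ge\gamma-\delta+\frac{1-\gamma}T\ge\gamma+3\delta.$$

So the boosted classes are selected before step $T$, and the plain classes at step $T$.

In every case the gap between selected and unselected scores is at least $\delta/n\ge h^{-12}/8$. The clock contributes only $O(h^{-13})$, so the true gap is at least $h^{-12}/10$.

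**Step 4: realization by least squares.** The vectors described in Step 1 form a subspace, with orthonormal coordinates

$$\sqrt{w_i}\,a_i,\qquad\sqrt{w_j}\,y_j/C,\qquad\sqrt{w_1}\,u/C.$$

On it, the model's gradient step adds $b+Bx$ for a fixed vector $b$ and a matrix $B=B_1+B_2$. We extend $B$ by zero on the orthogonal complement.

The part $B_1$ maps plain to boosted coordinates and has entries

$$\frac\kappa{\Lambda C}\,\chi_{i-j}\sqrt{w_j/w_i}.$$

The Toeplitz matrix $(\chi_{i-j})$ has norm $O(1)$, because the sums $\sum_{r\le h}\sin(r\zeta)/r$ are bounded uniformly in $h$ and $\zeta$ [18]. In blocks of $h$ consecutive indices it is block tridiagonal. On each block diagonal, $\sqrt{w_j/w_i}$ is a constant in $\{2^{-1/2},1,2^{1/2}\}$. Hence $\|B_1\|=O(1/(\Lambda C))$.

The part $B_2$ comes from $\xi$. It maps $(y_1,u)$ to the last $h$ boosted classes, with coefficients $O(h^{13})$ in the class variables. These classes have $w_j=1$, while $w_1\ge C^4/2$. Hence $\|B_2\|=O(h^{14}/C^2)$.

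Since $\Lambda\ge\ln h$, we obtain $\theta_0:=\|B\|=O(1/(C\log C))$. Define

$$H=3\theta_0I-B-B^T,\qquad\varphi(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle+\text{const}.$$

The eigenvalues of $H$ lie in $[\theta_0,5\theta_0]$, which proves (i).

The true gradient step preserves the subspace and differs from the model's by $(B^T-3\theta_0I)x$. Suppose all class variables are at most $\mathcal M$ in absolute value. Then, in the class variables, the three parts of this difference are as follows:

- $3\theta_0x$ contributes $O(\mathcal M/C)$;
- $B_1^Tx$ contributes $O(\mathcal M/C^2)$;
- $B_2^Tx$ contributes $O(h^{14}\mathcal M/C^4)$.

The total is $O(\mathcal M/C)$.

We now show by induction on the step that the true run from 0 makes the model's selections, with all class variables within 1 of the model's. Suppose this holds so far. Then $\mathcal M=O(T)$. Moreover, each variable was exactly zero in both runs at some point within the last $T$ steps. The errors, both before and after the next gradient step, are therefore bounded in turn by

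- $O(T^2/C)$ for the $a_i$ and for $u$;
- $O(T^3/C)$ for the $y_j$ with $j\le n-h$;
- $O(h^{13}T^2/C)$ for $\xi$;
- $O(h^{13}T^3/C)$ for the remaining $y_j$.

All of these are $O(h^{43}/C)=O(h^{-17})$, which is far below the gap $h^{-12}/10$. So the next selection agrees as well, and the induction is complete.

The true run is thus bounded. Once in every period, $a_1$ drops from $1+o(1)$ to 0 in a single step. This proves (ii). ■
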